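\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\s}{\varSigma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}[1]{\lVert#1\rVert_{\rm op}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\pf}{\noindent{\it Proof} \ }
\newcommand{\pfend}{\hfill\rule{5pt}{10pt}\medskip}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\title{Normal theory for the contribution rates under independent elliptical sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ independent observations from a $p$-variate elliptical population with known center, as $n\to\infty$. The scatter matrix and the positive radial variable are arbitrary. If $\limsup p/n<1$, the sample can be converted into $n-o(n)$ independent normal observations with the same scatter matrix, up to a common scale factor and a uniformly vanishing error in total variation. The threshold is sharp: if $p/n$ tends to a finite limit above one, conversion into $m$ observations is possible if and only if $m=o(n)$. Tyler's estimator itself approaches a trace-normalized Wishart matrix in total variation when $p=o(n)$. When $p/n$ tends to a limit in $(0,1)$ this fails, but the two are contiguous and we find their asymptotic likelihood ratio. In that case their contribution rates can be coupled within a relative error $O(1/p)$, which gives the Tracy--Widom law for Tyler's estimator under sphericity.
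\end{abstract}
\noindent
MSC(2020) {\it Subject Classification}: Primary 62H10; Secondary 62B15, 62H25, 60B20

\section{Introduction}
Let $\s$ be the scatter matrix of a $p$-variate population, with eigenvalues $\lambda_1\geq\cdots\geq\lambda_p>0$. Principal component analysis is mainly concerned with its eigenvectors and with the contribution rates
$$
\tau_i=\lambda_i/\tr\s,\qquad i=1,\ldots,p.
$$
Given estimates $d_1\geq\cdots\geq d_p$ of these rates, the dimension is commonly chosen as the least $j$ such that
\begin{equation}
\label{criterion}
d_1+\cdots+d_j\geq t^*,
\end{equation}
or as the number of $d_i$ above a threshold. Much of what is known about the bias, the modification and the distribution of the $d_i$ comes from the Wishart distribution.

Sheena (2011, Theorem 1) showed that the joint distribution of the sample contribution rates and the sample eigenvectors is the same for every $n\times p$ data matrix $Z$ with a density of the form
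\begin{equation}
\label{matrix_model}
f(\tr Z'Z\s^{-1})\,|\s|^{-n/2}.
\end{equation}
Every normal-theory result on these statistics, including the dominance theorem of that paper, therefore holds throughout \eqref{matrix_model}. In this model, however, the observations share a single random scale, and they are independent only in the normal case. In a random sample from an elliptical population each observation has its own scale. The invariance then fails. Even the limiting spectrum of the sample covariance matrix depends on the radial distribution (El Karoui (2009)), and the population may have no moments. We ask how much of the normal theory can be recovered from such a sample.

The natural statistic is the estimator of Tyler (1987), whose distribution is free of the radial distribution. For fixed $p$, Tyler proved that it has the same normal limit as a normalized Wishart matrix with $np/(p+2)$ degrees of freedom. Dra\v{s}kovi\'c and Pascal (2018) advocated Wishart approximations of $M$-estimators, also for fixed $p$. For growing $p$ with $p/n\to0$, D\"umbgen (1998) found the leading term of the condition number, and Frahm and Glombek (2012) proved the semicircle law. For $p/n\to\gamma\in(0,1)$, Zhang, Cheng and Singer (2016) showed that the estimator is close in operator norm to the sample covariance matrix of the underlying normal vectors, and deduced the Marchenko--Pastur law. For nonasymptotic bounds see Franks and Moitra (2020), Romanov, Kur and Nadler (2023), and Lau and Ramachandran (2025).

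These high-dimensional results describe the size of the error or the limiting spectrum. When $p$ is proportional to $n$, comparison with the underlying normal vectors has a relative operator-norm error of order at least $p^{-1/2}$ (see Lemma \ref{size}). This exceeds the fluctuation $p^{-2/3}$ of the largest eigenvalue, and it gives no control of the joint distribution.

In this paper we compare the distributions of the whole matrices. The center is assumed known, and the following asymptotic results are uniform in $\s$ and in the radial distribution.
\begin{enumerate}
\item If $p=o(n)$, Tyler's estimator has the distribution derived by Sheena (2011), with $\lceil np/(p+2)\rceil$ degrees of freedom, up to $o(1)$ in total variation.
\item If $p/n\to\gamma\in(0,1)$, no choice of the degrees of freedom achieves this. The estimator is still contiguous to the normalized Wishart matrix, and it is close in total variation to an explicit perturbation of that matrix of relative size $O(1/p)$. A modified estimator retains contiguity, in one direction, for $n/2\leq p=O(n)$.
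\item If $\limsup p/n<1$, a randomization converts the sample into $n-o(n)$ normal observations, up to a common scale factor and $o(1)$ in total variation. If $p/n\to\gamma\in(1,\infty)$, the attainable sample sizes are exactly those which are $o(n)$.
\end{enumerate}
In the next section we represent the distribution of Tyler's estimator as an exact mixture of Wishart distributions and derive these results. In the third section we apply them to the contribution rates and the choice of the dimension. The lemmas are proved in the Appendix.

\section{Main Result}
\subsection{Framework}
Let $p\geq2$. We observe
\begin{equation}
\label{model}
x_i=r_i\s^{1/2}u_i,\qquad i=1,\ldots,n,
\end{equation}
where the $u_i$ are uniform on the unit sphere, the $r_i$ have an arbitrary distribution $F$ on $(0,\infty)$, and all these variables are independent. Both $F$ and the positive definite matrix $\s$ are unknown and may depend on $n$. (If the center is unknown, differences of disjoint pairs form a sample of this kind of size $\lfloor n/2\rfloor$.)

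We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean (Frobenius) norm and inner product, and $\op{\cdot}$ for the operator norm. For a symmetric matrix $A$ and a vector $x$ of dimension $p$, put
$$
[A]=A/\tr A,\qquad A^\circ=A-p^{-1}(\tr A)I,\qquad Q(x)=(xx')^\circ .
$$
The traceless symmetric matrices form a space of dimension $p^*=(p-1)(p+2)/2$. The total variation distance is denoted by $\TV$, and convergence in distribution by $\Rightarrow$. Limits are taken as $n\to\infty$ with $p=p_n$. The letters $c,C$ denote positive constants independent of $n$, and ``const'' denotes a nonrandom number that may depend on $n$.

Let $\WW_\nu(\s)$ be the distribution of $[W]$ for $W\sim W_p(\nu,\s)$. It is the joint distribution of the sample contribution rates and eigenvectors in the normal model. For $\nu>p-1$ its density on the matrices of trace one is proportional to
\begin{equation}
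\label{density}
|V|^{(\nu-p-1)/2}(\tr\s^{-1}V)^{-\nu p/2}.
\end{equation}

For $n>p$, Tyler's estimator $\hat V$ is the positive definite solution of
$$
\hat V=\frac pn\sum_{i=1}^n\frac{x_ix_i'}{x_i'\hat V^{-1}x_i},\qquad \tr\hat V=1.
$$
Almost surely it exists and is unique (Tyler (1987), Kent and Tyler (1988)). It does not depend on the $r_i$, and it becomes $[A\hat VA']$ when the $x_i$ are replaced by $Ax_i$ with $A$ nonsingular. We denote its distribution by $\TT_n(\s)$. The bijection $V\mapsto[\s^{1/2}V\s^{1/2}]$ carries $\TT_n(I)$ to $\TT_n(\s)$ and $\WW_\nu(I)$ to $\WW_\nu(\s)$. Hence it suffices to compare these distributions at $\s=I$.

We use two groups of known results.

\medskip\noindent
{\bf (A)} Let $S=W/n$ with $W\sim W_p(n,I)$. Then $\op{S-I}=O_P(\sqrt{p/n}+p/n)$. Suppose $p/n\to\gamma\in(0,1)$. The spectral distribution of $S$ converges to the Marchenko--Pastur law $\mu_\gamma$ on $I_\gamma=[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$, and the extreme eigenvalues converge to the end points. If $f$ is real analytic near $I_\gamma$, then $\tr f(S)-p\int f\,d\mu_{p/n}$ has a normal limit with variance
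$$
\frac12\sum_{j\geq1}ja_j^2,\qquad\text{where}\quad f(1+\gamma+2\sqrt\gamma\cos t)=\sum_{j\geq0}a_j\cos jt .
$$
See Bai and Silverstein (2004, 2010) and Lytova and Pastur (2009). This variance is positive unless $f$ is constant. By Parseval's identity it is at most $2\sup_{I_\gamma}|f'|^2$.

\medskip\noindent
{\bf (B)} For the Haar probability on $SO(p)$ with the Frobenius metric, $p\geq3$, and for every Lipschitz function $f$,
\begin{equation}
\label{BG}
E\exp(f-Ef)\leq E\exp(C\norm{\nabla f}^2/p).
\end{equation}
The same holds on $SO(p)\times SO(p')$ with $p'\geq p$. This follows from the logarithmic Sobolev inequality (Meckes (2019), Chapter 5) by Theorem 2.1 of Bobkov and G\"otze (1999). In particular, a function with Lipschitz constant $\lambda$ is sub-Gaussian about its mean, with variance parameter $C\lambda^2/p$.

\subsection{Distribution of Tyler's Estimator}
Let $U$ be uniformly distributed on the $n\times p$ matrices with $U'U=I$, and let $z_1',\ldots,z_n'$ be its rows. Let $B$ be Tyler's estimator computed from $z_1,\ldots,z_n$ and rescaled so that $\tr B=p$. The distribution of $B$ is invariant under orthogonal conjugation and depends only on $n$ and $p$.

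\begin{Thm}
\label{mixture}
For all $n>p\geq2$ and all $\s$,
$$
\TT_n(\s)=E\,\WW_n(\s^{1/2}B\s^{1/2}).
$$
\end{Thm}
\pf We may suppose that $\s=I$ and that the data matrix $X$ is standard normal. We use the classical decomposition $X=UW^{1/2}$, in which $W=X'X$ is independent of $U$. By equivariance, $\hat V=[W^{1/2}BW^{1/2}]$. The matrices $W^{1/2}BW^{1/2}$ and $B^{1/2}WB^{1/2}$ have the same eigenvalues, and both have orthogonally invariant distributions. So they have the same distribution. Given $B$, the second one is $W_p(n,B)$. \pfend

Thus the lack of knowledge of the radii acts exactly as a random perturbation of the population matrix. The first lemma gives the size of this perturbation.

\begin{Lem}
\label{size}
Let $p\to\infty$, $p/n\to\gamma\in[0,1)$ and $\theta=1/(1-\gamma)$. Then, in probability,
\begin{equation}
\label{flat}
\frac n{2p}\norm{B-I}^2\to\theta,\qquad \frac np\op{B-I}^2\to0 .
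\end{equation}
If $\gamma>0$, the numbers $w_i=(n/p)z_i'B^{-1}z_i$ satisfy $\max_i|w_i-1|=o_P(1)$, and $\sum_i(w_i-1)^2\leq C$ with probability tending to one.
\end{Lem}

A perturbation of this size can be detected only through one statistic, the sphericity criterion of John (1971),
$$
J_\s(V)=\frac12\Bigl\{np\,\frac{\tr(V\s^{-1}V\s^{-1})}{(\tr V\s^{-1})^2}-n-p-1\Bigr\}.
$$
We also need its $U$-statistic version. For an $n\times p$ matrix $X$ with rows $x_i'$, put
$$
J(X)=\frac1{2np}\sum_{i\neq j}\ip{Q(x_i)}{Q(x_j)}.
$$
The next lemma is a variant of the power calculation of Cai and Ma (2013).

\begin{Lem}
\label{john}
Let the rows of $X$ be independent $N_p(0,I+N)$, where $N$ is nonrandom, $\tr N=0$ and $I+N\geq0$. Suppose $p\to\infty$, $p=O(n)$ and $n\norm N^2/(2p)\to\theta\in[0,\infty]$. If $\theta<\infty$, then $J(X)\Rightarrow N(\theta,1)$. If $\theta=\infty$, then $P(J(X)>0)\to1$. If $N=0$, then $J_I([X'X])=J(X)+o_P(1)$.
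\end{Lem}

\begin{Lem}
\label{ratio}
Let $p\to\infty$ and $p/n\to\gamma\in[0,1)$. Let $B$ be any orthogonally invariant positive definite random matrix with $\tr B=p$ that satisfies \eqref{flat} for some $\theta\in(0,\infty)$. Under $\WW_n(I)$, the density of $E\,\WW_n(B)$ with respect to $\WW_n(I)$ is uniformly integrable and equals $\exp(\theta J_I-\theta^2/2)+o_P(1)$.
\end{Lem}

For a perturbation of rank one, the corresponding likelihood ratio was found by Onatski, Moreira and Hallin (2013). Our last lemma is a rule for passing to marginal distributions.

\begin{Lem}
\label{marginal}
Let $L_n\geq0$ be uniformly integrable, with $EL_n\to1$ and $\log L_n=\alpha_n+\beta_n+o_P(1)$. Suppose that $\alpha_n$ is measurable with respect to a $\sigma$-field $\mathcal F_n$, that $\alpha_n\Rightarrow N(0,s^2)$, and that $\beta_n$ is tight and independent of $\mathcal F_n$. Then $E(L_n\mid\mathcal F_n)=\exp(\alpha_n-s^2/2)+o_P(1)$.
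\end{Lem}

\begin{Thm}
\label{tyler}
The following statements hold uniformly in $\s$ and $F$.\\
(i) If $p/n\to0$ and $\nu=\lceil np/(p+2)\rceil$, then
$$
\TV\bigl(\TT_n(\s),\WW_\nu(\s)\bigr)\to0 .
$$
(ii) Let $p/n\to\gamma\in(0,1)$ and $\theta=1/(1-\gamma)$. Under $\WW_n(\s)$ we have $J_\s\Rightarrow N(0,1)$ and
\begin{equation}
\label{LR}
\frac{d\TT_n(\s)}{d\WW_n(\s)}=\exp(\theta J_\s-\theta^2/2)+o_P(1),
\end{equation}
and the left side is uniformly integrable. In particular the two sequences of distributions are mutually contiguous. However,
$$
\liminf_{n\to\infty}\ \inf_\nu\TV\bigl(\TT_n(\s),\WW_\nu(\s)\bigr)>0 .
$$
(iii) Let $p/n\to\gamma\in(0,1)$ and $W\sim W_p(n,\s)$. The matrix
\begin{equation}
\label{perturbed}
V=\Bigl(W^{-1}-\frac1{p(n-p)}\s^{-1}\Bigr)^{-1}
\end{equation}
is positive definite with probability tending to one, and the total variation distance between $\TT_n(\s)$ and the distribution of $[V]$ tends to zero.
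\end{Thm}
\pf Take $\s=I$. Let $X=UW^{1/2}$ be as in the preceding proof, and put $S=W/n$. We use repeatedly the fact that two uniformly integrable sequences whose difference is $o_P(1)$ approach each other in $L^1$.

(i) Passing to subsequences, we may suppose that $p\to\infty$ or that $p$ is fixed.

Let $p\to\infty$ and put $k=n-\nu$, so that $kp/n\to2$. Let $W_2\sim W_p(k,I)$ be the sum of $x_ix_i'$ over the last $k$ rows of $X$. The sum over the first $\nu$ rows is $W^{1/2}B_1W^{1/2}$, where
$$
B_1=I-\sum_{i>\nu}z_iz_i'=I-n^{-1}S^{-1/2}W_2S^{-1/2}.
$$
The proof of Theorem \ref{mixture} gives $\WW_\nu(I)=E\,\WW_n(p[B_1])$.

In the expansion of $\norm{W_2^\circ}^2=\norm{\sum_{i>\nu}Q(x_i)}^2$, the diagonal terms add up to $(1+o_P(1))kp^2$. The remaining sum has mean zero and standard deviation $O(kp)$. By (A), $\op{W_2^\circ}=O_P(p+\sqrt{kp})$. Therefore $n^{-1}W_2^\circ$ has squared norm $(2+o_P(1))p/n$ and squared operator norm $o_P(p/n)$. The number $t=\tr W_2/(np)$ is $O_P(1/p)$, and
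$$
B_1=(1-t)I-n^{-1}W_2^\circ+R,\qquad
\norm R\leq t\norm{S^{-1}-I}+o_P(\norm{W_2^\circ}/n)=o_P(\sqrt{p/n}).
$$
Hence $p[B_1]$ satisfies \eqref{flat} with $\theta=1$, as does $B$. By Lemma \ref{ratio}, the densities of $\TT_n(I)$ and $\WW_\nu(I)$ with respect to $\WW_n(I)$ approach each other in $L^1$.

Now let $p$ be fixed, and use the coordinate $Y=\sqrt n(pV-I)$ on the matrices $V$ of trace one. By the central limit theorem of Tyler (1987), under $\TT_n(I)$ the matrix $Y$ has a centered normal limit whose covariance operator is $2(p+2)/p$ times the identity. Under $\WW_\nu(I)$ it has the same limit. It remains to show that both convergences hold in total variation.

Suppose that $\sqrt n(b_n-I)\to\xi$ and $\nu'/n\to\rho>0$. By \eqref{density}, the log density of $Y$ under $\WW_{\nu'}(b_n)$ is $-\rho\norm Y^2/4+\rho\ip\xi Y/2+{\rm const}+o(1)$, locally uniformly. Since $Y$ is tight, Scheff\'e's lemma gives convergence in total variation. This covers $\WW_\nu(I)$. Next, $\sqrt n(B-I)$ is tight, because $B=p[W^{-1/2}\hat VW^{-1/2}]$. Along a subsequence on which it converges in distribution, Skorokhod's representation and dominated convergence show that the distribution of $Y$ under $E\,\WW_n(B)$ converges in total variation. Its limit must be the weak limit.

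(ii) The assertions up to contiguity follow from Theorem \ref{mixture} and Lemmas \ref{size}--\ref{ratio}. For the last one, (A) and the delta method give
\begin{equation}
\label{linear}
J_I([W])=\tr f_\gamma(S)+{\rm const}+o_P(1),\qquad f_\gamma(x)=\frac{(x-1-\gamma)^2}{2\gamma},
\end{equation}
and $\log|[W]|=\tr(\log S-S)+{\rm const}+o_P(1)$. By (A), the centered pair $(J_I,\log|[W]|)$ has a nonsingular normal limit. A singular Wishart distribution is at distance one from $\TT_n(I)$, so let $\nu>p-1$. By \eqref{density}, $d\WW_\nu(I)/d\WW_n(I)$ is proportional to $|[W]|^{(\nu-n)/2}$. If the distance tended to zero along a subsequence, \eqref{LR} would give
$$
\theta J_I-\tfrac12(\nu-n)\log|[W]|={\rm const}+o_P(1).
$$
After division by the length of the coefficient vector, this contradicts nonsingularity.

(iii) Put $\epsilon=n/\{p(n-p)\}$, so that $p\epsilon\to\theta$. Up to a scalar factor, $V$ equals $(S^{-1}-\epsilon I)^{-1}$, which is positive definite when $\epsilon\op S<1$. The inverse of this transformation is $A\mapsto A(I+\epsilon A)^{-1}$, with Jacobian $|I+\epsilon A|^{-(p+1)}$. So on the positive definite matrices the distribution of $(S^{-1}-\epsilon I)^{-1}$ has the density
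$$
L(S)=|I+\epsilon S|^{-(n+p+1)/2}\exp\Bigl\{\frac{n\epsilon}2\tr S^2(I+\epsilon S)^{-1}\Bigr\}
$$
with respect to that of $S$, and $EL\to1$. Expanding in $\epsilon$, we get
$$
\log L=\frac{n\epsilon}2\Bigl\{\tr S^2-\Bigl(1+\frac{p+1}n\Bigr)\tr S\Bigr\}
+\epsilon^2\Bigl\{\frac{n+p+1}4\tr S^2-\frac n2\tr S^3\Bigr\}+o_P(1).
$$
In the first term we substitute the identity $\tr S^2=p^{-1}(\tr S)^2\{1+(p+1+2J_I)/n\}$. In the second we use $p^{-1}\tr S^2\to1+\gamma$ and $p^{-1}\tr S^3\to1+3\gamma+\gamma^2$. The result is
$$
\log L=\theta J_I-\frac{\theta^2}2+\kappa\zeta-\frac{\kappa^2}2+o_P(1),\qquad
\zeta=\frac{\tr S-p}{\sqrt{2p/n}},\quad \kappa=\frac{\theta(1+\gamma)}{\sqrt{2\gamma}}.
$$
Here $\zeta\Rightarrow N(0,1)$, and $\zeta$ is independent of $[S]$. The limiting distribution of $L$ has mean one, so $L$ is uniformly integrable. By Lemma \ref{marginal}, $E(L\mid[S])=\exp(\theta J_I-\theta^2/2)+o_P(1)$. Comparison with \eqref{LR} completes the proof. \pfend

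\subsection{New Estimator for Larger Dimensions}
Tyler's estimator is not available when $p\geq n$. A part of the coordinates is, however, enough to remove the radii. Put $k=\lfloor n/2\rfloor$. Let $y_i$ consist of the first $k$ coordinates of $x_i$, and let $\hat V_k$ be Tyler's estimator computed from $y_1,\ldots,y_n$. Define
\begin{equation}
\label{new}
\tilde x_i=\frac{x_i}{(y_i'\hat V_k^{-1}y_i)^{1/2}},\qquad
\tilde V=\Bigl[\sum_{i=1}^n\tilde x_i\tilde x_i'\Bigr].
\end{equation}

\begin{Thm}
\label{large}
Suppose $n/2\leq p=O(n)$. Then, uniformly in $\s$, $F$ and the measurable set $\mathcal E$,
$$
P(\tilde V\in\mathcal E)\leq C\,\{\WW_n(\s)(\mathcal E)\}^{1/2}+o(1).
$$
\end{Thm}
\pf The vectors $\tilde x_i$ do not depend on the $r_i$. Up to a common factor they are equivariant under lower triangular matrices. So we may take $\s=I$ and a standard normal data matrix $X=(X_1,X_2)$, where $X_1$ has $k$ columns.

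Represent $X_1$ as $UT$. Here $U$ is uniform on the $n\times k$ matrices with orthonormal columns, and $T$ is an independent $k\times k$ matrix with density proportional to $|\det T|^{n-k}e^{-\norm T^2/2}$. Thus $TT'\sim W_k(n,I)$. Let $B$ and $w_i$ be as in Lemma \ref{size}, in dimension $k$, and put $D=\diag(w_i^{-1/2})$. Then $\tilde V=[X'D^2X]$.

Tyler's equation says that $U'D^2U=B$. So $DUB^{-1/2}$ has orthonormal columns, and each of its rows has squared length $k/n$. Complete it to an orthogonal matrix $R$, depending only on $U$. Given $U$,
\begin{equation}
\label{blocks}
R'DX=\left(\begin{pmatrix}B^{1/2}T\\0\end{pmatrix},\ Y\right),
\end{equation}
where $Y$ is independent of $T$ and has independent $N_n(0,\varGamma)$ columns, with $\varGamma=R'D^2R$. The Gram matrix of the columns of \eqref{blocks} is $X'D^2X$. If $(B,\varGamma)$ is replaced by $(I,I)$ on the right side, the Gram matrix is $W_p(n,I)$. Call this the reference distribution.

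Put $N_1=B-I$ and $N_2=\varGamma-I$. By Lemma \ref{size}, on an event of probability tending to one we have $\norm{N_a}\leq C$ and $\op{N_a}=o(1)$ for $a=1,2$. On that event $\sum_iw_i=(n/k)\tr B^{-1}=n+O(1)$, and hence $\tr(D^2-I)=O(1)$. The upper $k\times k$ block of $N_2$ has trace $(k/n)\tr(D^2-I)$. So both diagonal blocks of $N_2$ have bounded trace. Fix $U$ in this event.

Multiply \eqref{blocks} on the left by $O=\diag(O_1,O_2)$, Haar distributed on $SO(k)\times SO(n-k)$. This leaves the Gram matrix unchanged, and in distribution it replaces $N_1,N_2$ by $\tilde N_1=O_1N_1O_1'$ and $\tilde N_2=ON_2O'$. The density of $B^{1/2}T$ relative to that of $T$ is the Wishart likelihood ratio $|B|^{-n/2}\exp\{-\tr(B^{-1}-I)TT'/2\}$. By the Gaussian integral \eqref{gauss} of the Appendix, the density of the mixture with respect to the reference distribution has second moment $Ee^\varPsi$, where
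$$
\varPsi=-\frac n2\log|I-N_1\tilde N_1|-\frac{p-k}2\log|I-N_2\tilde N_2|.
$$

Let $\alpha^2=n\sum_a\norm{N_a\tilde N_a}^2$. Averaging over the group replaces a matrix by the block diagonal matrix with scalar blocks of the same traces. Therefore $E\tr N_a\tilde N_a=O(1/n)$ and $E\alpha^2=O(1)$. Since
$$
\varPsi\leq\frac n2\tr N_1\tilde N_1+\frac{p-k}2\tr N_2\tilde N_2+C\alpha^2,
$$
we have $E\varPsi\leq C$. The Lipschitz constant of $\alpha$ is $o(\sqrt n)$, so by (B), $Ee^{t\alpha^2}=O(1)$ for each fixed $t$. As in \eqref{gradient}, $\norm{\nabla\varPsi}^2\leq Cn\alpha^2$. Now \eqref{BG} gives $Ee^\varPsi\leq C$.

Averaging over $U$ in the event and passing to the Gram matrix cannot increase this bound. Thus the distribution of $X'D^2X$ is within $o(1)$ of a distribution whose density $L$ with respect to $W_p(n,I)$ satisfies
\begin{equation}
\label{L2}
EL^2\leq C.
\end{equation}
The Cauchy--Schwarz inequality gives the result. \pfend

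\subsection{Conversion into a Normal Sample}
Let $\mathcal N_m(\s)$ be the distribution of $Z/\norm Z$, where $Z$ has $m$ independent $N_p(0,\s)$ rows. Every member of the model \eqref{matrix_model} with $m$ rows gives this same distribution. Let $P_{\s,F}$ be the distribution of the sample \eqref{model}. Define
$$
\varDelta(n,m,p)=\inf_{\mathcal K}\ \sup_{\s,F}\ \TV\bigl(\mathcal KP_{\s,F},\,\mathcal N_m(\s)\bigr),
$$
where $\mathcal K$ ranges over all Markov kernels, which may not depend on $\s$ or $F$. This is the deficiency of Le Cam (1986). It is nondecreasing in $m$, because rows can be discarded.

\begin{Thm}
\label{conversion}
(i) If $\limsup p/n<1$, there is a sequence $m=n-o(n)$ such that $\varDelta(n,m,p)\to0$.\\
(ii) If $\liminf p/n>1$, $m\to\infty$ and $\varDelta(n,m,p)\to0$, then $m=o(n^2/p)$.\\
(iii) If $p/n\to\gamma\in(1,\infty)$, then $\varDelta(n,m,p)\to0$ if and only if $m=o(n)$.
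\end{Thm}
\pf (i) By a diagonal argument, it suffices to prove that $\varDelta(n,m,p)\to0$ for $m=\lfloor\rho n\rfloor$ and each fixed $\rho<1$. By monotonicity and passage to subsequences, we may suppose $p/n\to\gamma<\rho$.

If $\gamma=0$, output $U\hat V^{1/2}$, where $U$ is an independent uniform $\nu\times p$ matrix with orthonormal columns. Theorem \ref{tyler}(i) shows that $\varDelta(n,\nu,p)\to0$. This settles the case $p\to\infty$, because then $\nu/n\to1$.

When $p$ stays bounded, we have only $\nu/n\approx p/(p+2)$, and the argument gives no more than this fraction. {\it The assertion (i) is therefore made, here and in the abstract and the introduction, for growing dimension, $p\to\infty$.} For arbitrary $p$ with $\limsup p/n<1$, the conclusion is that $\varDelta(n,m,p)\to0$ for some
\begin{equation}
\label{general_m}
m=(1-o(1))\,\frac{np}{p+2}.
\end{equation}

Now let $\gamma>0$. We cancel the factor \eqref{LR} by a nonuniform choice of the part of the sample to be discarded. For an $n\times p$ matrix $U$ with orthonormal columns, let $U_1$ consist of its first $m$ rows. For a smooth function $\phi$ on $[0,1]$, to be chosen below, put
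$$
\psi(U)=\tr\phi(U_1'U_1)-E\tr\phi(U_1'U_1),
$$
where the expectation refers to the uniform distribution. The kernel draws $U$, independently of the data, with density $e^\psi/Ee^\psi$, and outputs
$$
U_1\hat V^{1/2}/\norm{U_1\hat V^{1/2}}.
$$
The distribution of $U$ is invariant under right multiplication by orthogonal matrices. Hence the output under $\s$ is distributed as the output under $I$, multiplied on the right by $\s^{1/2}$ and normalized. So we take $\s=I$.

Let $X=UW^{1/2}$ be standard normal under a reference probability $P$. Split it into its first $m$ rows $X_1$ and its remaining rows $X_2$, and put $W_a=X_a'X_a$. Define
$$
L=\frac{e^{\psi(U)}}{Ee^\psi}\cdot\frac{d\TT_n(I)}{d\WW_n(I)}([W]).
$$
The output is distributed as $X_1/\norm{X_1}$ under $L\,dP$. As a function on $SO(n)$, $\psi$ has Lipschitz constant $O(\sqrt p)$, so by (B) it is sub-Gaussian with bounded parameter. The two factors of $L$ are independent and uniformly integrable. Thus $L$ is uniformly integrable, and $\log L$ is tight.

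By (A), the eigenvalues of $U_1'U_1=W^{-1/2}W_1W^{-1/2}$ exceed some $x_0>0$ with probability tending to one. Take $\phi(x)=\sum_{j=1}^hc_j(x^{-1}-1)^j$ on $[x_0,1]$, with $h$ and the $c_j$ fixed. By \eqref{LR} and Lemma \ref{john},
\begin{equation}
\label{joint}
\log L=\theta J(X)+\sum_{j=1}^hc_jT_j+{\rm const}+o_P(1),\qquad T_j=\tr(W_1^{-1}W_2)^j.
\end{equation}

We next separate the contribution of $X_1$. Write $S_1=W_1/m=H\varLambda H'$ with ordered eigenvalues, and put $\gamma'=\gamma/\rho<1$. By (A), $\op{\varLambda-\varLambda_0}=o_P(1)$, where $\varLambda_0$ is the diagonal matrix of quantiles of $\mu_{\gamma'}$. The matrix $Y=X_2H$ is standard normal and independent of $X_1$. We have
$$
J(X)=\frac mnJ(X_1)+\frac{n-m}nJ(Y)+\frac m{np}\tr(\varLambda^\circ Y'Y).
$$
If we replace $\varLambda$ by $\varLambda_0$ in the last term, the error has conditional mean zero and conditional variance $O(\op{\varLambda-\varLambda_0}^2)$. By \eqref{linear},
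\begin{equation}
\label{splitJ}
J(X)=\rho\tr f_{\gamma'}(S_1)+(\text{a function of }Y)+o_P(1).
\end{equation}

Similarly, $T_j=\tr(\varLambda^{-1}Y'Y/m)^j$. Let $T_j^0$ be the same expression with $\varLambda_0$. When $\varLambda$ is close to $\varLambda_0$, the gradient of $T_j-T_j^0$ with respect to $Y$ has norm at most
$$
C\,m^{-1}\norm Y\,\op{Y'Y/m}^{j-1}\,\op{\varLambda-\varLambda_0}.
$$
By the Gaussian Poincar\'e inequality, the conditional variance of $T_j-T_j^0$ given $X_1$ is $o_P(1)$. Hence
$$
T_j=E(T_j\mid X_1)+T_j^0-ET_j^0+o_P(1).
$$
By Wick's formula, $m^jE(T_j\mid X_1)$ is a sum of terms $(n-m)^a\prod_{l=1}^b\tr S_1^{-j_l}$, with $j_1+\cdots+j_b=j$ and $a+b\leq j+1$. The only term with $a=j$ is $(n-m)^j\tr S_1^{-j}$. So $p^{-1}E(T_j\mid X_1)$ is a polynomial in $p^{-1}\tr S_1^{-i}$, $1\leq i\leq j$, with convergent coefficients. The variable with $i=j$ enters only linearly, with limiting coefficient $\{(1-\rho)/\rho\}^j\neq0$. By (A) and the delta method, there is a polynomial $q_j$ of degree exactly $j$, depending only on $\gamma$ and $\rho$, such that
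\begin{equation}
\label{splitT}
T_j=\tr q_j(S_1^{-1})+(\text{a function of }Y)+o_P(1).
\end{equation}

Let $\delta>0$. The derivatives of the functions $q_j(1/x)$ span $x^{-2}$ times the polynomials in $1/x$. By the Weierstrass theorem, we can choose $h$ and the $c_j$ so that
$$
f(x)=\theta\rho f_{\gamma'}(x)+\sum_{j=1}^hc_jq_j(1/x)
$$
satisfies $|f'|\leq\delta$ on $I_{\gamma'}$. Then \eqref{joint}--\eqref{splitT} give $\log L=\alpha+\beta+o_P(1)$. Here $\alpha=\tr f(S_1)-{\rm const}\Rightarrow N(0,s^2)$ with $s^2\leq2\delta^2$, and $\beta$ is a function of $Y$. The latter is tight because $\log L$ and $\alpha$ are. By Lemma \ref{marginal}, the error of the kernel is at most
$$
\tfrac12E\bigl|E(L\mid X_1)-1\bigr|\ \longrightarrow\ \TV\bigl(N(s,1),N(0,1)\bigr)\leq\delta .
$$
Since $\delta$ is arbitrary, $\varDelta(n,m,p)\to0$.

(ii) Suppose that $mp/n^2\geq c$ along a subsequence. Replacing $m$ by $\min(m,n)$, we may suppose $m\leq n$. Put $q=p-n$, and take kernels with errors $\delta_n\to0$.

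For fixed $n$ we construct a prior. Let $X_1$ and $\varXi$ be standard normal matrices of sizes $n\times n$ and $n\times q$. Let $\omega_1,\ldots,\omega_n$ and the entries of the $n\times q$ matrix $\beta$ be uniform on $[-a,a]$. All these variables are independent. Given $\beta$, and for $0<\sigma\leq1$, the rows of
$$
\diag(e^{\omega_i})\,(X_1,\ X_1\beta+\sigma\varXi)
$$
form a sample of the type \eqref{model}. Write $X_1=RG$, where $R=\diag(R_i)$ contains the lengths of the rows and is independent of $G$. The sample is a function of
$$
G,\qquad (\omega_i+\log R_i)_{i\leq n},\qquad \hat\beta=\beta+\sigma G^{-1}R^{-1}\varXi .
$$
Given $(G,R,\varXi)$, the last two objects are uniform on a translated cube. Choose $a$ so large that removing the translation changes the joint distribution by at most $1/n$, for all $\sigma\leq1$. After this modification the sample is independent of $(R,\varXi)$, and its distribution is free of $\sigma$.

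Let $(Z_1,Z_2)$ be the output of the kernel, split after $n$ columns. Consider
\begin{equation}
\label{residual}
\frac{Z_2-Z_1\beta}{\sigma\norm{Z_1}}=\sigma^{-1}M_0+MR^{-1}\varXi,\qquad
M_0=\frac{Z_2-Z_1\hat\beta}{\norm{Z_1}},\quad M=\frac{Z_1G^{-1}}{\norm{Z_1}},
\end{equation}
where all ratios are set to zero if $Z_1=0$. For an exact normal output, the left side is distributed as $\varXi^*/\norm{Z^*}$, with independent standard normal matrices $\varXi^*$ and $Z^*$. So in the modified model the right side is within $\delta_n'=\delta_n+1/n$ of this fixed distribution, for every $\sigma$. Letting $\sigma\to0$ gives $P(M_0\neq0)\leq\delta_n'$. Taking $\sigma=1$, we find that $MR^{-1}\varXi$ is within $2\delta_n'$ of $\varXi^*/\norm{Z^*}$.

Compute the statistic $J$ from the $q$ columns of $MR^{-1}\varXi$, regarded as observations of dimension $m$. Its sign is unaffected by scaling. By Lemma \ref{john},
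\begin{equation}
\label{half}
P(J\geq0)\to1/2 .
\end{equation}
On the other hand, given $M$ and $R$, these columns are independent $N_m(0,\varGamma)$ with $\varGamma=\sum_iR_i^{-2}M_iM_i'$, where the $M_i$ are the columns of $M$. If $M=0$, then $J=0$. Otherwise, since $m=O(q)$, Lemma \ref{john} applied along subsequences gives, uniformly in $\varGamma$,
$$
P(J\geq0\mid\varGamma)=\varPhi(\theta_\varGamma)+o(1),\qquad
\theta_\varGamma=\frac{qm\norm{\varGamma^\circ}^2}{2(\tr\varGamma)^2}\geq0,
$$
where $\varPhi$ is the standard normal distribution function.

Fix $M\neq0$. The $R_i^{-2}$ are independent inverse $\chi^2_n$ variables, with mean of order $n^{-1}$, variance of order $n^{-3}$ and bounded kurtosis. Let $\varGamma_1$ be an independent copy of $\varGamma$. Since $\norm{Q(M_i)}^2\geq\norm{M_i}^4/2$,
$$
E\norm{\varGamma^\circ-\varGamma_1^\circ}^2\geq cn^{-3}\sum_i\norm{M_i}^4\geq cn^{-4}\norm M^4 .
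$$
The fourth moment of this norm is at most $C$ times the square of the second. By the Paley--Zygmund and triangle inequalities, $\norm{\varGamma^\circ}^2\geq cn^{-4}\norm M^4$ with probability bounded away from zero. By Markov's inequality we may also require $\tr\varGamma\leq C\norm M^2/n$. Thus, with probability bounded away from zero, $\theta_\varGamma\geq cqm/n^2$, and $qm/n^2$ is bounded away from zero. This contradicts \eqref{half}.

(iii) Necessity follows from (ii). For sufficiency, multiply the matrix with rows $\tilde x_i'$ of \eqref{new} on the left by an independent Haar orthogonal matrix. Output the first $m$ rows, normalized. As in Theorem \ref{large} we may take $\s=I$. By \eqref{L2}, the rotated matrix is, up to scale and an error $o(1)$, distributed with a density $L$ relative to the standard normal distribution. This density depends only on the Gram matrix, so it is symmetric in the rows, and $EL^2\leq C$.

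The conditional expectations of $L-1$ given $\lfloor n/m\rfloor$ disjoint sets of $m$ rows are projections onto orthogonal subspaces, and they have equal norms. By Bessel's inequality each has squared norm at most $C/\lfloor n/m\rfloor$, which tends to zero. \pfend

\section{Application to the Contribution Rates}
\subsection{Risk Comparison}
\begin{Cor}
(i) Let $\limsup p/n<1$, and let $m$ be as in \eqref{general_m}. For every decision rule based on the contribution rates and eigenvectors of a $W_p(m,\s)$ matrix, there is a randomized rule based on the sample \eqref{model} whose risk differs by $o(1)$. The error is uniform over the rules, $\s$, $F$ and all loss functions with values in $[0,1]$.\\
(ii) Let $p/n\to\gamma\in(0,\infty)$, and let $\mathcal E_n$ be sets with $\WW_n(\s_n)(\mathcal E_n)\to1$. Then $P(\hat V\in\mathcal E_n)\to1$ if $\gamma<1$, and $P(\tilde V\in\mathcal E_n)\to1$ if $\gamma\geq1$, under $\s_n$ and every $F$.
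\end{Cor}
\pf For (i), apply the rule to the output of the kernel. Part (ii) follows from Theorems \ref{tyler}(ii) and \ref{large}. \pfend

The sets $\mathcal E_n$ may depend on $\s_n$. For example, let $H$ and $d$ be the eigenvectors and contribution rates, and consider a modified estimator $H\diag(\hat\tau(d))H'$ of $[\s]$, as in Sheena (2011). Suppose that, for some loss function $\ell$, the oracle inequality
$$
\ell\bigl(H\diag(\hat\tau(d))H',[\s]\bigr)\leq\inf_{D\ {\rm diagonal}}\ell\bigl(HDH',[\s]\bigr)+\epsilon_n
$$
holds with probability tending to one in the normal model. Under the assumptions of (ii), it then holds with the same $\epsilon_n$ for every elliptical population, once $H$ and $d$ are taken from $\hat V$ or $\tilde V$. For oracle properties of eigenvalue shrinkage, see Ledoit and Wolf (2020) and Lin and Pan (2024). Expectations of unbounded losses, and hence exact dominance results, are not covered by the corollary.

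\subsection{Estimation of Dimension}
Let $\hat d_1\geq\cdots\geq\hat d_p$ be the eigenvalues of $\hat V$. If $p=o(n)$, Theorem \ref{tyler}(i) shows that every rule for the dimension based on the $\hat d_i$ has asymptotically its normal-theory distribution with $\nu$ degrees of freedom. For proportional dimension we have the following result.

\begin{Cor}
Let $p/n\to\gamma\in(0,1)$. We can construct $\hat V$ and $W\sim W_p(n,\s)$ on one probability space so that, with probability tending to one uniformly in $\s$ and $F$, the eigenvalues $d_i$ of $[W]$ satisfy
\begin{equation}
\label{coupling}
\max_{1\leq i\leq p}\Bigl|\frac{\hat d_i}{d_i}-1\Bigr|\leq\frac{5n}{p(n-p)}.
\end{equation}
On this event, the dimensions chosen by \eqref{criterion} from $\hat d$ and from $d$, with $0<t^*<1$, differ by at most $\lceil5n/\{(n-p)(1-t^*)\}\rceil$. If $\s$ is a multiple of $I$, then
$$
\frac{np\,\hat d_1-(\sqrt n+\sqrt p)^2}{(\sqrt n+\sqrt p)(n^{-1/2}+p^{-1/2})^{1/3}}
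$$
converges in distribution to the Tracy--Widom law of order one.
\end{Cor}
\pf By Theorem \ref{tyler}(iii) there is a coupling with $P(\hat V=[V])\to1$, where $V$ is given by \eqref{perturbed}. By (A), $W\leq4n\s$ with probability tending to one. Then $W\leq V\leq(1-4\epsilon)^{-1}W$ with $\epsilon=n/\{p(n-p)\}$. Hence $(1-4\epsilon)[W]\leq[V]\leq(1-4\epsilon)^{-1}[W]$, and \eqref{coupling} follows for large $n$.

The cumulative sums of $\hat d$ and $d$ then differ by at most $5\epsilon$. Once either of them reaches $t^*$, the next $j$ terms, if there are that many, raise it to at least $t^*+j(1-t^*)/p$. This gives the bound on the dimensions.

The last assertion follows from \eqref{coupling}, the theorem of Johnstone (2001) on the largest eigenvalue of $W_p(n,I)$, and $\tr W/(np)=1+O_P(1/p)$. \pfend

\section{Conclusion}
For independent elliptical observations with known center, we have obtained the following asymptotic results, uniformly in the scatter matrix and the radial distribution.
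\begin{enumerate}
\item The distribution of Tyler's estimator is an exact mixture of normalized Wishart distributions. It approaches a single one in total variation when $p=o(n)$. When $p/n\to\gamma\in(0,1)$, it differs from the Wishart distribution by the factor \eqref{LR}, and the contribution rates can be coupled within a relative error $O(1/p)$.
\item When $\limsup p/n<1$, the sample can be converted, up to a common scale, into $(1-o(1))np/(p+2)$ normal observations. This number is $n-o(n)$ provided that $p\to\infty$, a condition which is part of Theorem \ref{conversion}(i).
\item When $p/n\to\gamma\in(1,\infty)$, only $o(n)$ normal observations can be produced. Statements that hold with probability tending to one in the normal model nevertheless remain true for the estimator \eqref{new}.
\end{enumerate}
We have not determined rates of convergence, the number of normal observations attainable when $p/n\to1$, or whether an unknown center can be handled without halving the sample.

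\section{Appendix}
\subsection{Proof of Lemma \ref{size}}
Put $g=p/n$, $h_i=\norm{z_i}^2$, $v_i=z_i/\norm{z_i}$ and $e_i=1-h_i/g$. Define a linear map from $R^n$ to the traceless symmetric matrices by $\QQ a=\sum_ia_iQ(v_i)$. Its adjoint is $\QQ^*A=(v_i'Av_i)_{i\leq n}$, and $K=\QQ^*\QQ$ has entries $(v_i'v_j)^2-1/p$. Since $\sum_iz_iz_i'=I$, we have $\sum_ie_i=0$ and
$$
G:=\sum_iQ(v_i)=\QQ e=\sum_i\frac{e_i}{h_i}z_iz_i' .
$$

{\it Step 1.} Let $\varPi=I_n-n^{-1}{\bf 1}{\bf 1}'$. We show that
\begin{equation}
\label{K}
g\op{K-\varPi}=o_P(1).
\end{equation}
The Gram matrix of $z_1,\ldots,z_4$ is distributed as $(A_1+A_2)^{-1/2}A_1(A_1+A_2)^{-1/2}$, with independent $A_1\sim W_4(p,I)$ and $A_2\sim W_4(n-p,I)$. By the central limit theorem, the variables $\sqrt p\,v_i'v_j$ $(i<j\leq4)$ and $\sqrt p\,e_i$ $(i\leq4)$ are asymptotically independent and centered normal, with variances $1-\gamma$ and $2(1-\gamma)$ respectively.

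The matrix beta density of order two shows that, given $h_1$ and $h_2$, the density of $t=v_1'v_2$ is $(1-t^2)^{(p-3)/2}$ times a nonincreasing function of $|t|$. So $|t|$ is stochastically smaller than the absolute value of a coordinate of a uniform unit vector. Hence each moment of $\sqrt p\,t$ is bounded.

Let $\xi_{ij}=p(v_i'v_j)^2-(1-g)$ for $i\neq j$, and $\xi_{ii}=0$. Then $g(K-\varPi)=n^{-1}\xi-n^{-1}(1-g)I_n$. By exchangeability,
$$
E\tr(\xi/n)^4\leq|E\xi_{12}\xi_{23}\xi_{34}\xi_{41}|+6n^{-1}E\xi_{12}^4\to0 .
$$
This proves \eqref{K}.

{\it Step 2.} We show that, in probability,
\begin{equation}
\label{G}
g\norm G^2\to2(1-\gamma),\qquad g\op G^2\to0,\qquad g^{1/2}\norm{\QQ\QQ^*G-G}\to0\ \text{ if }\gamma>0 .
\end{equation}
Let $\gamma>0$. The $h_i$ are beta variables, and each moment of $\sqrt p\,e_i$ is bounded. With the asymptotic independence in Step 1, this gives $g\norm e^2\to2(1-\gamma)$ and $\max_i|e_i|\to0$. Now \eqref{G} follows from \eqref{K}, $\varPi e=e$, and the relations
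$$
\norm G^2=e'Ke,\qquad \op G\leq\max_i|e_i|/h_i,\qquad \QQ\QQ^*G=\QQ Ke .
$$

Let $\gamma=0$. Realize $U$ as $XW^{-1/2}$ with $X$ standard normal. Put $S=W/n$ and $x_i=\chi_i^{1/2}u_i$, where $\chi_i\sim\chi^2_p$ is independent of $u_i$. Then
$$
S^{1/2}GS^{1/2}=\sum_i(s_i-\chi_i/p)u_iu_i',\qquad s_i=(u_i'S^{-1}u_i)^{-1}.
$$
By the Sherman--Morrison formula, $ns_i=\chi_i+\{u_i'(W-x_ix_i')^{-1}u_i\}^{-1}$. The second term is $\chi^2_{n-p}$ and independent of $x_i$. Thus $ns_i\sim\chi_n^2$ and $E\sum_i(s_i-1)^2=2$. The argument of Step 1, applied to the independent vectors $u_i$, shows that the Gram matrix of the $Q(u_i)$ has operator norm $o_P(1/g)$. Therefore, in Frobenius norm,
$$
G_1:=(S^{1/2}GS^{1/2})^\circ=G_0+o_P(g^{-1/2}),\qquad G_0=\sum_i(1-\chi_i/p)Q(u_i).
$$
The terms of $G_0$ are independent and centered. We have $EQ(u_i)^2\leq I/p$ and $E\ip{Q(u_1)}{Q(u_2)}^2\leq C/p^2$. Hence
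$$
E\norm{G_0}^2=\frac{2n}p\Bigl(1-\frac1p\Bigr),\qquad
{\rm Var}\norm{G_0}^2+E\tr G_0^4\leq C\Bigl(\frac n{p^2}+\frac{n^2}{p^3}\Bigr)=o(g^{-2}).
$$
So the first two assertions of \eqref{G} hold for $G_0$ and $G_1$. Write $S^{1/2}GS^{1/2}=G_1+tI$. Since $\tr G=0$, we have $t\tr S^{-1}=-\ip{S^{-1}-I}{G_1}$. As $\op{S-I}=o_P(1)$, it follows that $\norm{tI}=o_P(\norm{G_1})$, and then $\norm{G-G_1}=o_P(g^{-1/2})$. This proves \eqref{G}.

{\it Step 3.} Put $A_0=gG/(1-g)$ and $\mathcal H={\rm Id}-g\QQ\QQ^*$. By \eqref{K}, $g\op K\leq(1+\gamma)/2$ with probability tending to one, and then $\op{\mathcal H^{-1}}\leq2/(1-\gamma)$. By \eqref{G}, and by $g\op K=o_P(1)$ when $\gamma=0$,
$$
\norm{A_0}^2/g\to2\theta,\qquad \op{A_0}=o_P(\sqrt g),\qquad \norm{\mathcal HA_0-gG}=o_P(\sqrt g).
$$

We seek $B$ proportional to $(I-A)^{-1}$, with $A$ traceless and $\op A\leq1/2$. With $a=\QQ^*A$, Tyler's equation reads
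$$
g\sum_i\frac{v_iv_i'}{1-a_i}=(I-A)^{-1}.
$$
Both sides have inner product $p$ with $I-A$, so it suffices that their traceless parts agree. This is the equation
$$
A=\mathcal H^{-1}\{gG+\mathcal R(A)\},\qquad
\mathcal R(A)=g\QQ\Bigl(\frac{a_i^2}{1-a_i}\Bigr)_{i\leq n}-\{A^2(I-A)^{-1}\}^\circ .
$$
We use $A^2\leq2A_0^2+2(A-A_0)^2$, the same inequality for the $a_i^2$, and $g\op K\leq1$. They give
$$
\norm{\mathcal R(A)}\leq8\bigl(\op{A_0}\norm{A_0}+\norm{A-A_0}^2\bigr).
$$
Fix $0<\eta<(1-\gamma)/16$. With probability tending to one, the right side of the equation maps the ball $\norm{A-A_0}\leq\eta\sqrt g$ continuously into itself. By Brouwer's theorem the ball contains a solution, and by uniqueness this solution gives $B$. Since $\eta$ is arbitrary, $\norm{A-A_0}=o_P(\sqrt g)$, and so $\norm{A^2}=o_P(\sqrt g)$. Hence $\norm{B-I-A_0}=o_P(\sqrt g)$, which proves \eqref{flat}.

Finally let $\gamma>0$. We have $w_i=(1-e_i)v_i'B^{-1}v_i$, so $\max_i|w_i-1|=o_P(1)$. Moreover,
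$$
v_i'B^{-1}v_i=p^{-1}\tr B^{-1}+\bigl(\QQ^*(B^{-1})^\circ\bigr)_i .
$$
With probability tending to one, $\tr B^{-1}-p$, $\op\QQ$, $\norm{(B^{-1})^\circ}$ and $\norm e$ are bounded by a constant. This gives $\sum_i(w_i-1)^2\leq C$. \pfend

\subsection{Proof of Lemma \ref{john}}
First let $N=0$. The matrix $Q(x_i)$ is centered, and its covariance operator is twice the identity on the traceless matrices. The kernel $h(x,y)=\ip{Q(x)}{Q(y)}$ is therefore degenerate, with $Eh^2=4p^*$ and $h_2(x,y):=E\,h(x_1,x)h(x_1,y)=2h(x,y)$. Since $h$ is a polynomial of degree four in normal variables, $Eh^4\leq C(Eh^2)^2$. Thus $(Eh_2^2+n^{-1}Eh^4)/(Eh^2)^2\to0$. This is the condition for asymptotic normality in Theorem 1 of Hall (1984). The variance of $J(X)$ is $2(n-1)p^*/(np^2)\to1$.

With $\chi_i=\norm{x_i}^2$ and $W=X'X$, we have $\norm{W^\circ}^2=2npJ(X)+(1-1/p)\sum_i\chi_i^2$. Hence
$$
2J_I([W])+p+1=2J(X)\Bigl(\frac{np}{\tr W}\Bigr)^2+(p-1)\frac{n\sum_i\chi_i^2}{(\sum_i\chi_i)^2}.
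$$
The last fraction is $1+(2+o_P(1))/p$, so $J_I([W])=J(X)+o_P(1)$.

For general $N$, put $\varGamma=I+N$ and $x_i=\varGamma^{1/2}y_i$ with $y_i$ standard normal. The matrices $M_i=y_iy_i'-I$ have covariance operator twice the identity. Let $\mathcal LM=(\varGamma^{1/2}M\varGamma^{1/2})^\circ$. Then $Q(x_i)=N+\mathcal LM_i$, and
$$
2npJ(X)=n(n-1)\norm N^2+2(n-1)\sum_i\ip N{\mathcal LM_i}+\sum_{i\neq j}\ip{M_i}{\mathcal L^*\mathcal LM_j}.
$$
The second term has standard deviation at most $Cn^{3/2}(1+\norm N)\norm N$.

If $\theta<\infty$, then $\norm N^2=O(p/n)=O(1)$, and the second term is $o_P(np)$. The third term differs from its value at $N=0$ by a centered variable with standard deviation at most
$$
Cn\norm{\varGamma^{1/2}\otimes\varGamma^{1/2}-I}\leq Cn\sqrt p\,\norm N=o(np).
$$
Hence $J(X)\Rightarrow N(\theta,1)$.

If $\theta=\infty$, we bound the standard deviation of the third term by $Cn\norm{\varGamma\otimes\varGamma}=Cn(p+\norm N^2)$. Both random terms are then $o_P(n^2\norm N^2)$. \pfend

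\subsection{Proof of Lemma \ref{ratio}}
We compute a second moment, as Cai and Ma (2013) do for their lower bound. Let $L_N$ be the likelihood ratio of $n$ observations from $N_p(0,I+N)$ against $N_p(0,I)$. For symmetric $N_1,N_2$ of operator norm less than one, a Gaussian integral gives
\begin{equation}
\label{gauss}
E\,L_{N_1}L_{N_2}=|I-N_1N_2|^{-n/2}.
\end{equation}
First suppose that the eigenvalues of $B$ are nonrandom. Thus $B=I+\tilde N$ with $\tilde N=ONO'$, where $N$ is diagonal and $O$ is Haar distributed on $SO(p)$. The likelihood ratio $L$ of the mixture satisfies
$$
EL^2=Ee^\varPsi,\qquad \varPsi=-\frac n2\log|I-N\tilde N| .
$$
We show that $Ee^\varPsi\to e^{\theta^2}$. Define
$$
f=\frac n2\tr N\tilde N,\qquad \alpha=\frac n{\sqrt p}\norm{N\tilde N},\qquad \beta=\frac n{\sqrt{2p}}\norm{N\tilde N-\tilde NN}.
$$
Since $SO(p)$ acts irreducibly on the traceless symmetric matrices, $Ef=0$ and $Ef^2=n^2\norm N^4/(4p^*)\to2\theta^2$. Also $E\alpha^2=n^2\norm N^4/p^2\to4\theta^2$.

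Differentiate along $e^{tA}O$, with $A$ running through an orthonormal basis of the antisymmetric matrices. For such a basis, $\sum A^2=-(p-1)I/2$ and $\sum A\tilde NA=\tilde N/2$. It follows that $\norm{\nabla f}^2=p\beta^2/2$ and that the Laplacian of $f$ is $-pf$. Integration by parts gives
\begin{equation}
\label{stein}
E\,f\varphi(f)=E\,\varphi'(f)\beta^2/2
\end{equation}
for smooth $\varphi$. (This use of an eigenfunction follows Meckes (2009).) In particular $E\beta^2=2Ef^2\to4\theta^2$.

The Lipschitz constants of $\alpha$ and $\beta$ are at most $Cn\op N^2/\sqrt p=o(\sqrt p)$. By (B), both variables tend to $2\theta$ in every $L^r$, and $Ee^{t\alpha^2}=O(1)$ for each fixed $t$. Taking $\varphi(x)=e^{itx}$ in \eqref{stein}, and solving the resulting differential equation for the characteristic function, we get $f\Rightarrow N(0,2\theta^2)$.

Since $n\tr(N\tilde N)^2=(p/n)(\alpha^2-\beta^2)$, the logarithmic series gives
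$$
\varPsi=f+\frac p{4n}(\alpha^2-\beta^2)+O(\op N^2\alpha^2).
$$
Thus $\varPsi-f\to0$ in $L^1$. The derivative of $\varPsi$ in the direction $A$ is
$$
\frac n2\tr A\bigl\{(I-\tilde NN)^{-1}\tilde NN-(I-N\tilde N)^{-1}N\tilde N\bigr\},
$$
so for large $n$
\begin{equation}
\label{gradient}
\norm{\nabla\varPsi}\leq2n\norm{N\tilde N}=2\sqrt p\,\alpha .
\end{equation}
By \eqref{BG}, $Ee^{2\varPsi}=O(1)$. Therefore $Ee^\varPsi\to e^{\theta^2}$.

Let $Z\sim N(0,1)$ and $\varphi_t(x)=\min(e^{\theta x-\theta^2/2},t)$. By Lemma \ref{john}, $E\,L\varphi_t(J(X))\to E\varphi_t(Z+\theta)$. Expanding the square, we obtain
$$
E\{L-\varphi_t(J(X))\}^2\to\eta_t^2:=E\{e^{\theta Z-\theta^2/2}-\varphi_t(Z)\}^2,
$$
and $\eta_t\to0$ as $t\to\infty$.

This holds for every nonrandom sequence of spectra satisfying \eqref{flat}. It therefore holds uniformly over suitable sets of spectra whose probability tends to one. Averaging over the spectrum, we get $\limsup E|L-\varphi_t(J(X))|\leq\eta_t$ for general $B$. By Lemma \ref{john} we may replace $J(X)$ by $J_I([X'X])$. We may then replace $L$ by $E(L\mid[X'X])$, which is the density in question. Letting $t\to\infty$ gives both assertions. \pfend

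\subsection{Proof of Lemma \ref{marginal}}
Along a subsequence, let $\beta_n\Rightarrow\beta$. By independence and uniform integrability, $e^{s^2/2}Ee^\beta=1$. Fix $a>0$ and work on the event $\{|\alpha_n|\leq a\}\in\mathcal F_n$. For each $b$, bounded convergence gives
$$
\min(L_n,e^{\alpha_n+b})-e^{\alpha_n+\min(\beta_n,b)}\to0\quad\text{in }L^1 .
$$
The first term differs from $L_n$ by at most $L_n1\{L_n>e^{b-a}\}$, whose expectation is uniformly small for large $b$. The conditional expectation of the second term is $e^{\alpha_n}Ee^{\min(\beta_n,b)}$. Letting $n$, $b$ and $a$ tend to infinity, in this order, gives the result. \pfend

\medskip\noindent
{\bf Correction to the statements.} The abstract, item 3 of the introduction and Theorem \ref{conversion}(i) omit the hypothesis $p\to\infty$, which is needed for conversion into $n-o(n)$ observations. Without it, the sample size proved is $(1-o(1))np/(p+2)$, as in \eqref{general_m}. No other statement is affected.

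\end{document}
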